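\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\MD}{MD}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\DR}{\mathcal{D}_{\mathcal R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Fit}{\mathbf{Fit}}
\newcommand{\Vio}{\mathbf{Vio}}
\newcommand{\Sq}{\mathbf{Sq}}
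\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Distributed Online Convex Optimization with\\ Distance-Optimal Dynamic Regret and Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed online convex optimization with time-varying local constraints, without Slater's condition. The fit of a network averages, over pairs of agents $(i,j)$, the violation of the constraints of $i$ by the actions of $j$. Existing bounds charge every pair for the size and the spectral gap of the whole network. We show that each pair needs to pay only for its own distance. Let $\tau_{ij}$ be the time information takes to travel between $i$ and $j$, let $T$ be the horizon, and let $P$ bound the path length of the comparator. We propose an algorithm whose violation is $\widetilde O(\sqrt{\tau_{ij}T(1+P)})$ for all pairs at once. It runs on unknown, directed, time-varying networks and uses no mixing weights. Its dynamic regret is $\widetilde O(\sqrt{\Delta T(1+P)})$, where $\Delta$ bounds all $\tau_{ij}$. On a fixed graph, a second algorithm keeps the pairwise guarantee and gives each agent $j$ the regret $\widetilde O(\frac1n\sum_i\sqrt{\tau_{ij}T(1+P)})$. Lower bounds match all $n$ regrets and all $n^2$ fits, on every graph. This determines the dimension-free minimax dynamic regret and fit of every graph, up to logarithmic factors.
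\end{abstract}

\section{Introduction}
Online Convex Optimization (OCO) models tasks such as tracking and resource allocation, in which a decision is made before its cost is known \cite{zinkevich}. In a sensor network or a team of robots, each agent sees only its own costs and its own constraints. Sharma et al.\ \cite{sharma} formulated this problem with a dynamic benchmark and proved sublinear regret and fit. Their notion of fit, adapted from \cite{paternain}, evaluates the constraints of every agent $i$ at the actions of every agent $j$, and averages the resulting $n^2$ numbers.

These numbers are not equally important, and they should not be equally hard to control. An agent usually cares most about the agents near it, and these are also the agents it can warn soonest. Known bounds do not distinguish near pairs from far ones. They all pass through the distance to the network average, so the guarantee for two neighbors deteriorates when agents are added elsewhere.

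One obstruction is unavoidable: agent $j$ cannot react to a constraint of agent $i$ before the news arrives. We ask whether this is the only obstruction. The difficulty is that each agent takes a single action. That action must follow its neighbors quickly and stay consistent with distant agents, who are following their own neighbors. We show that these demands can be met at all distances simultaneously.

\subsection{Related Work}
\textbf{Regret and Constraints:} For a single agent, the optimal dimension-free dynamic regret against comparators of path length $P$ is of order $\sqrt{T(1+P)}$ \cite{zhang}. Long term constraints were studied in \cite{mahdavi}, and the cumulative and squared violations in \cite{yuan}. For adversarial constraints, Sinha and Vaze \cite{sinha} obtained $O(\sqrt T)$ static regret and $\widetilde O(\sqrt T)$ violation with an exponential Lyapunov function. Dynamic versions, with both quantities $\widetilde O(\sqrt{T(1+P)})$, appear in \cite{lekeufack,supantha}. All these algorithms are centralized.

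\textbf{Distributed OCO Problems:} Building on \cite{shahrampour}, the authors of \cite{sharma} obtain regret $O(T^{\max\{a,1-a+b\}}+T^aP)$ and squared fit $O(T^{2-b}+T^{1+a-b}P+T^{2+2b-2a})$, for $0<b<a<1$. Their bounds contain the factor $\sqrt n/\rho$, where $\rho$ is the spectral gap of the mixing matrix. Yi et al.\ \cite{yi} improve the rates. When $P$ is known, they get regret $O(\sqrt{T(1+P)})$ and cumulative violation $O(T^{3/4}(1+P)^{1/4})$, on time-varying graphs with doubly stochastic weights. In recent work on this model and its extensions, the violation at regret $\sqrt T$ is still $T^{3/4}$ unless Slater's condition holds; see \cite[Table II]{li}. The constants in these results depend on the entire network.

\textbf{Dependence on the Network:} Without constraints, Wan et al.\ \cite{wan} achieve static regret $O(\rho^{-1/4}\sqrt{T\log n})$ for the average loss, and show that this is nearly tight on a particular family of graphs. Delays and diameters appear in the bounds of \cite{scaman,hsieh}. We know of no earlier bound on the fit of a pair in terms of its distance. The closest notion is the gradient property in clock synchronization \cite{fan,lenzen}, which asks nearby clocks to agree much better than distant ones.

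\textbf{Techniques:} Our first algorithm merges certificates about the location of a feasible point. This is related to Haugazeau's method \cite{haugazeau}, geometric descent \cite{bubeck} and constraints consensus \cite{notarstefano}. It selects the certificates to forward by random priorities, as in \cite{cohen,mpx}. Our second algorithm uses the sparse covers of Awerbuch and Peleg \cite{awerbuch}. Both borrow exponentially growing weights from \cite{sinha}. Interleaved updates, and lower bounds that repeat a function for the length of a delay, go back to \cite{weinberger}.

\subsection{Our Contributions}
\begin{itemize}
\item On directed, time-varying networks, we bound the expected \emph{squared} violation of every pair by $\widetilde O(\tau_{ij}(1+P))$ (Theorem \ref{thm_tv}). The fit of the pair is therefore $\widetilde O(\sqrt{\tau_{ij}T(1+P)})$. For permanent neighbors, the fit is $O(\sqrt{T(1+P)\log T})$, with no dependence at all on the rest of the network. The same algorithm has regret $O(\sqrt{\Delta T(1+P)\log T})$.
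\item On a fixed graph, a deterministic algorithm makes the regret of each agent distance-optimal as well (Theorem \ref{thm_fixed}). An agent sends one vector and one scalar per round.
\item These bounds are tight up to logarithmic factors, for every agent and every pair in every graph (Theorem \ref{thm_lower}). Hence the network parameter that governs the problem of \cite{sharma} is the mean square root of the distance between two agents (Corollary \ref{cor_minimax}).
\end{itemize}

\subsection{Paper Organization and Notations}
Section \ref{sec_prob} states the problem, and Section \ref{sec_back} lists the assumptions and tools. Section \ref{sec_alg} describes the algorithms, Section \ref{sec_bounds} gives the bounds, and Section \ref{sec_conc} concludes. All proofs are in the appendices.

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Vector inequalities and the positive part $[\cdot]_+$ are taken componentwise. The symbol $\widetilde O$ hides powers of $\log(nT)$.

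\section{Problem Formulation}\label{sec_prob}
There are $n\ge2$ agents and $T$ rounds. In round $t$, agent $i$ has a loss $f_{i,t}:\X\to\mathbb R$ and a constraint function $g_{i,t}:\X\to\mathbb R^m$, where $\X\subset\mathbb R^d$. It first chooses $\x_{i,t}\in\X$. It then observes $\nabla f_{i,t}(\x_{i,t})$, $g_{i,t}(\x_{i,t})$ and $\nabla g_{i,t}(\x_{i,t})$. One exchange of messages between neighbors ends the round. With $f_t\triangleq\frac1n\sum_i f_{i,t}$, the network aims to track
\[
\x_t^*\in\argmin_{\x\in\X}\{f_t(\x)\mid g_{i,t}(\x)\le\mathbf 0\ \ \forall\, i\in[n]\}.
\]

\subsection{Performance Metrics - Individual Regret and Pairwise Fit}
A sequence $\bu_1,\dots,\bu_T\in\X$ is \emph{admissible} if $g_{i,t}(\bu_t)\le\mathbf0$ for all $i,t$, and $\sum_{t<T}\|\bu_{t+1}-\bu_t\|\le P$. We assume that such a sequence exists, and fix an arbitrary one. In particular, we may take $\bu_t=\x_t^*$ if the minimizers have path length at most $P$. Define
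\[
\Reg_j\triangleq\sum_{t=1}^T\big(f_t(\x_{j,t})-f_t(\bu_t)\big),\qquad
\Fit_{ij}\triangleq\Big\|\Big[\sum_{t=1}^Tg_{i,t}(\x_{j,t})\Big]_+\Big\|.
\]
The metrics of \cite{sharma} are $\Reg_T^d=\frac1n\sum_j\Reg_j$, with $\bu_t=\x_t^*$, and $\Fit_T^d=\frac1{n^2}\sum_{i,j}\Fit_{ij}$. Our upper bounds are for the stricter quantities
\[
\Vio_{ij}\triangleq\sum_{t=1}^T\|[g_{i,t}(\x_{j,t})]_+\|,\qquad
\Sq_{ij}\triangleq\sum_{t=1}^T\|[g_{i,t}(\x_{j,t})]_+\|^2,
\]
which allow no cancellation between rounds. They satisfy
\begin{equation}\label{eq_order}
\Fit_{ij}\le\Vio_{ij}\le\sqrt{T\,\Sq_{ij}}.
\end{equation}

\section{Background and Assumptions}\label{sec_back}
\subsection{Network}
Let $\mathcal E_t$ be the set of directed links available in round $t$. We call a pair (agent, round) an \emph{event}. For $s\le t$, write $(i,s)\preceq(j,t)$ if there are agents $i=l_s,\dots,l_t=j$ such that, for each $s\le r<t$, either $l_{r+1}=l_r$ or $(l_r,l_{r+1})\in\mathcal E_r$. The \emph{latency} $\tau_{ij}$ is the least integer $\tau\ge1$ such that
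\[
(i,t)\preceq(j,t+\tau)\quad\text{and}\quad(j,t)\preceq(i,t+\tau)\qquad\text{for all }t\ge1.
\]
By a \emph{fixed graph} we mean a connected undirected graph that is available in every round. In that case $\tau_{ij}=\max\{1,\dist(i,j)\}$.

\medskip\noindent\textbf{Assumption A:} There is an integer $\Delta$ such that $\tau_{ij}\le\Delta$ for all $i,j$.

\medskip For example, $\Delta=(n-1)b$ works if the links of any $b$ consecutive rounds form a strongly connected graph.

\subsection{Local Objective Functions and Constraints}
\noindent\textbf{Assumption B:}
\begin{enumerate}
\item[(B1)] $\X$ is compact and convex, with diameter $D>0$.
\item[(B2)] $f_{i,t}$ and the components of $g_{i,t}$ are convex. Both $f_{i,t}$ and $g_{i,t}$ are $G$-Lipschitz. The symbol $\nabla$ denotes a fixed measurable choice of subgradients, with $\|\nabla f_{i,t}\|\le G$ and $\|\nabla g_{i,t}\|\le G$ on $\X$.
\item[(B3)] The functions and the links are arbitrary, but are fixed before the agents draw any random numbers.
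\end{enumerate}
Condition (B3) is needed only for bounds stated in expectation.

\subsection{Bregman Divergence}
Let $\mathcal R$ be differentiable and $1$-strongly convex on $\X$. Its Bregman divergence satisfies
\[
\DR(\x,\y)\triangleq\mathcal R(\x)-\mathcal R(\y)-\ip{\nabla\mathcal R(\y)}{\x-\y}\ge\tfrac12\|\x-\y\|^2.
\]
\noindent\textbf{Assumption C:} $|\DR(\x,\y)-\DR(\z,\y)|\le K\|\x-\z\|$ for all $\x,\y,\z\in\X$.

\medskip For $\mathcal R=\frac12\|\cdot\|^2$ one can take $K=D$. Unlike \cite{shahrampour,sharma}, we do not need $\DR$ to be convex in its second argument. We set
\[
B\triangleq K(D+P).
\]
Assumption C gives $\DR\le KD$. Hence $D\le2K$, $D^2\le2B$ and $DP\le2B$. The next lemma collects standard facts about the mirror descent step
\[
\MD(\z,\ba,\beta)\triangleq\argmin_{\x\in\X}\{\ip\ba\x+\beta\DR(\x,\z)\}.
\]

\begin{lemma}\label{lem_md}
\begin{enumerate}
\item[(a)] Let $h:\mathbb R^d\to\mathbb R$ be convex, and let $\y$ minimize $F=h+\mathcal R$ over a closed convex set $\mathcal C\subseteq\X$. Then $F(\bu)\ge F(\y)+\DR(\bu,\y)$ for all $\bu\in\mathcal C$.
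\item[(b)] If $\y=\MD(\z,\ba,\beta)$ and $\bu\in\X$, then $\ip\ba{\z-\bu}\le\beta[\DR(\bu,\z)-\DR(\bu,\y)]+\|\ba\|^2/(2\beta)$.
\item[(c)] Let $0<\beta_1\le\dots\le\beta_N$, and let $\bv_1,\dots,\bv_N\in\X$ have path length at most $P$. For any points $\y_k\in\X$, we have $\sum_{k=1}^N\beta_k[\DR(\bv_k,\y_k)-\DR(\bv_k,\y_{k+1})]\le\beta_NB$.
\item[(d)] Split $[T]$ into intervals $I_k$ of length at most $\delta$, and let $\bar\bu_k$ be the comparator in the last round of $I_k$. Then $\sum_k\sum_{t\in I_k}\|\bu_t-\bar\bu_k\|\le\sqrt{2\delta BT}$.
\end{enumerate}
\end{lemma}

\subsection{Sparse Covers}
Let $L\triangleq\lfloor\log_2n\rfloor+1$. We use the following form of the construction in \cite{awerbuch}.
\begin{lemma}\label{lem_cover}
For a fixed graph and an integer $r\ge1$, there are $L$ (possibly empty) families of vertex sets, called clusters, with three properties. The clusters of one family are disjoint. Each cluster has a rooted spanning tree of depth at most $(2L-1)r$. Every ball of radius $r$ lies in some cluster.
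\end{lemma}

\section{Distributed Mirror Descent based Algorithms}\label{sec_alg}
Both algorithms take $T$, $B$, $G$ and $n$ as inputs.

\subsection{Time-Varying Directed Networks}
Algorithm \ref{alg1} knows nothing about the links except $\Delta$. Time is split into blocks $I_k=\{(k-1)\Delta+1,\dots,k\Delta\}\cap[T]$, for $k\le N\triangleq\lceil T/\Delta\rceil$. All agents start block $k$ at a common point $\y_k$.

Within a block, agent $i$ keeps a \emph{credit} $c_{i,t}$. It certifies that $\x_{i,t}$ is closer to the comparator than $\y_k$ is, by at least $c_{i,t}$ in divergence, up to the motion of the comparator. A violated constraint yields more credit. So do two distant points with similar credits, since a point between them is better than both. The total credit is limited, and this limits both violation and disagreement.

An agent cannot forward every certificate it receives, so it forwards a few winners of a lottery. Let
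\[
J\triangleq\lceil\log_2(16T)\rceil,\qquad\Lambda\triangleq\ln(3nT^2),\qquad\varepsilon_\ell\triangleq2^{1-\ell}B\quad(\ell\in[J]).
\]
A \emph{token} is a triple $(\bp,c,\xi)$ made of a point, its credit and a mark. Its \emph{$\ell$-score} is $c+\varepsilon_\ell\xi$. The \emph{anchor} of block $k$ is the token $(\y_k,0,\Lambda)$.

The losses are handled between blocks, by \emph{floods}. In a flood, every agent starts with one item and, for $\Delta$ rounds, broadcasts the lexicographically largest item it has seen. By Assumption A, all agents then hold the largest item.

\begin{algorithm}[t]
\caption{Distributed OCO by certificate exchange (agent $i$)}\label{alg1}
\begin{algorithmic}[1]
\State \textbf{Initialize:} a common point $\y_1=\y_2\in\X$, and $\beta_1=\beta_2=G\sqrt{\Delta T/B}$.
\For{$k=1$ to $N$}
\State For the first round $s$ of $I_k$, set $\x_{i,s}=\y_k$, $c_{i,s}=0$ and $\mathcal T_i=\{(\y_k,0,\Lambda)\}$.
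\For{$t\in I_k$}
\State Play $\x_{i,t}$. Let $\mathcal C_{i,t}=\{\x\in\X: g_{i,t}(\x_{i,t})+\nabla g_{i,t}(\x_{i,t})(\x-\x_{i,t})\le\mathbf0\}$.
\State Draw an independent $\xi_{i,t}\sim\mathrm{Exp}(1)$, and create the token $\theta_{i,t}=(\x_{i,t},c_{i,t},\xi_{i,t})$.
\State\label{line_select} For each $\ell\in[J]$, let $\theta^\ell_{i,t}$ be the token of highest $\ell$-score in $\mathcal T_i\cup\{\theta_{i,t}\}$.
\State Broadcast $\theta_{i,t},\theta^1_{i,t},\dots,\theta^J_{i,t}$.
\State Reset $\mathcal T_i$ to the anchor together with the tokens just sent and just received.
\State\label{line_minmax} Let $\x^+_{i,t}$ and $c^+_{i,t}$ be the minimizer and the value of
\[\min_{\x\in\mathcal C_{i,t}}\ \max_{(\bp,c,\xi)\in\mathcal T_i}\{c+\DR(\x,\bp)\}.\]
\State If $t+1\in I_k$, set $(\x_{i,t+1},c_{i,t+1})=(\x^+_{i,t},c^+_{i,t})$.
\EndFor
\State \emph{The next three steps run in the background during $I_{k+1}$.}
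\State Flood $(c^+_{i,t},\x^+_{i,t})$ for the last round $t$ of $I_k$. Call the winner $(\psi_k,\z_k)$.
\State Flood an independent uniform key in $[0,1]$, followed by $\sum_{t\in I_k}\nabla f_{i,t}(\x_{i,t})$. Call the winning vector $\ba_k$.
\State Set $\y_{k+2}=\MD(\z_k,\ba_k,\beta_k)$ and $\beta_{k+2}=\beta_k\big(1+\psi_k/(4B)\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{rem}
Step \ref{line_minmax} replaces both the dual update and the averaging step of primal-dual methods. It is a convex program, and it is feasible because $\bu_t\in\mathcal C_{i,t}$. A message consists of $J+3$ vectors and $O(J)$ scalars. In the analysis, the background quantities are defined for every $k\le N$, even if the horizon ends before they are computed.
\end{rem}

\subsection{Fixed Graphs}
Algorithm \ref{alg1} reacts to the losses at the pace of the slowest pair. On a fixed graph this can be avoided. Apply Lemma \ref{lem_cover} in advance at the scales $r=1,2,4,\dots,2^L$. This gives $M\triangleq L(L+1)$ families. Clusters from different families are regarded as distinct.

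A cluster $S$ of scale $r$ splits time into blocks $I_{S,k}$ of length $\delta_S\triangleq4LMr$, the last one possibly shorter. During block $k$, its members share a \emph{hub} point $\bh_{S,k}$. Each member is pulled towards the hub at once, and the hub receives the opposite pull two blocks later.

Agent $i$ has at most $M+1$ \emph{penalties} $e$. Each has a delay $\delta_e$, a value $v_{e,t}$ and a direction $\bs_{e,t}$, which is $\mathbf0$ if $v_{e,t}=0$.
\begin{itemize}
\item For its own constraint, $e=(i,0)$: $\delta_e=1$, $v_{e,t}=\|[g_{i,t}(\x_{i,t})]_+\|/G$, and
\[\bs_{e,t}=\nabla g_{i,t}(\x_{i,t})^\top[g_{i,t}(\x_{i,t})]_+/(G^2v_{e,t}).\]
\item For each cluster $S\ni i$, $e=(i,S)$: $\delta_e=\delta_S$ and, for $t\in I_{S,k}$,
\[v_{e,t}=\|\x_{i,t}-\bh_{S,k}\|,\qquad\bs_{e,t}=(\x_{i,t}-\bh_{S,k})/v_{e,t}.\]
\end{itemize}
In both cases $\|\bs_{e,t}\|\le1$ and $0\le v_{e,t}\le D$. We write $e\sim i$ if $e$ is a penalty of agent $i$.

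\begin{algorithm}[t]
\caption{Distributed OCO with hubs at all scales}\label{alg2}
\begin{algorithmic}[1]
\State \textbf{Initialize:} all $\x_{i,1},\bh_{S,1},\bh_{S,2}$ at a common point of $\X$, and $w_{e,1}=1/\big(14(M+1)\sqrt{\delta_e}\big)$.
\For{each round $t$ and each agent $i$}
\State Play $\x_{i,t}$. Let $\ba_{i,t}=\nabla f_{i,t}(\x_{i,t})/G+\sum_{e\sim i}w_{e,t}\bs_{e,t}$ and $W_{i,t}=1+\sum_{e\sim i}w_{e,t}$.
\State $\x_{i,t+1}=\MD\big(\x_{i,t},\ba_{i,t},W_{i,t}\sqrt{T/B}\big)$. \hfill(Primal update)
\State $w_{e,t+1}=w_{e,t}\big(1+v_{e,t}/(7\sqrt{\delta_eBT})\big)$ for all $e\sim i$. \hfill(Dual update)
\EndFor
\For{each cluster $S$ and each block $k$, in the background during $I_{S,k+1}$}
\State Sum up the tree $\bb_{S,k}=-\sum_{i\in S}\sum_{t\in I_{S,k}}w_{(i,S),t}\bs_{(i,S),t}$ and $W_{S,k}=\sum_{i\in S}\max_{t\in I_{S,k}}w_{(i,S),t}$.
\State Send down the tree $\bh_{S,k+2}=\MD\big(\bh_{S,k},\bb_{S,k},W_{S,k}\sqrt{\delta_ST/B}\big)$. \hfill(Hub update)
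\EndFor
\end{algorithmic}
\end{algorithm}

\begin{rem}
The $M$ families use the network in turn, one round each. A cluster of scale $r$ thus gets $4Lr$ rounds per block, which is enough to go up and down its tree. Clusters of one family are disjoint, so in each round an agent transmits at most one vector and one scalar.
\end{rem}

\section{Dynamic Regret and Fit Bounds}\label{sec_bounds}
\subsection{Some Intermediate Results}
Assumptions A--C are in force throughout. The first three lemmas concern Algorithm \ref{alg1}. Let $\bar\bu_k$ be the comparator in the last round of $I_k$, and let $P_k$ be its path length inside $I_k$.

\begin{lemma}[Credits]\label{lem_credit}
For every block $k$:
\begin{enumerate}
\item[(a)] $\psi_k\le B$ and $\psi_k+\DR(\bar\bu_k,\z_k)\le\DR(\bar\bu_k,\y_k)+2KP_k$.
\item[(b)] All credits of the block lie in $[0,\psi_k]$. Any two of the points $\z_k$ and $\x_{i,t}$ ($i\in[n]$, $t\in I_k$) are within distance $\sqrt{8\psi_k}$.
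\item[(c)] $\sum_{t\in I_k}\|[g_{i,t}(\x_{i,t})]_+\|^2\le2G^2\psi_k$ for every $i$.
\end{enumerate}
\end{lemma}

The gradient steps may move the agents away from the comparator, which makes new credit available. The growth of $\beta_k$ limits this effect.

\begin{lemma}\label{lem_total}
On every run, $\sum_k\psi_k\le8BJ$ and $\sum_k\ip{\ba_k}{\z_k-\bar\bu_k}\le\frac{17}2G\sqrt{\Delta BT}$.
\end{lemma}

The next lemma is the main step. It compares two agents directly, without reference to a network average.

\begin{lemma}[Pairwise Network Error]\label{lem_pair}
For all $i,j$,
\begin{align}
\sum_{t=1}^T\|\x_{i,t}-\x_{j,t}\|^2&\le128\,J\,\tau_{ij}^2B\qquad\text{on every run},\label{eq_pair_det}\\
\E\sum_{t=1}^T\|\x_{i,t}-\x_{j,t}\|^2&\le146\,\Lambda J^2\,\tau_{ij}B.\label{eq_pair_rand}
\end{align}
\end{lemma}

\begin{rem}
Bound \eqref{eq_pair_det} adds up the errors along a path, and loses a factor $\tau_{ij}$. The lottery recovers this factor. Two agents that hold the same token at level $\ell$ are both within about $\sqrt{\varepsilon_\ell}$ of it. A change of winner separates them for at most $\tau_{ij}$ rounds, and it raises the winning score by at least $\varepsilon_\ell$ on average.
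\end{rem}

For Algorithm \ref{alg2}, one potential argument controls all penalties. Let $\Gamma\triangleq\log_2\big(10n(M+1)(2+\sqrt{2T})\big)$.

\begin{lemma}\label{lem_hub}
Algorithm \ref{alg2} satisfies
\[
\frac1n\sum_{i=1}^n\sum_{t=1}^T\big(f_{i,t}(\x_{i,t})-f_{i,t}(\bu_t)\big)\le2G\sqrt{BT},\qquad
\sum_{t=1}^Tv_{e,t}\le7\Gamma\sqrt{\delta_eBT}\quad\text{for every penalty }e.
\]
\end{lemma}

For the lower bounds, call an instance \emph{standard} if $\X$ is the unit ball of $\mathbb R^d$ with $d\ge T$, $G=1$, and the comparator is some choice of minimizers $\x_t^*$ with path length at most $P$. Let
\[
\omega(r)\triangleq\min\big\{T,\sqrt{rT(1+P)}\big\}.
\]
The lower bounds apply to all randomized algorithms, even those that see their entire local functions after acting and send messages of unlimited size.

\begin{lemma}\label{lem_hard}
Take a fixed graph, a set $A\subseteq[n]$ and an integer $r\ge1$. There is a random standard instance on which every algorithm has $\Reg_j\ge\frac1n\sum_i\Fit_{ij}$ for all $j$. Moreover, $\E\,\Fit_{ij}\ge\omega(r)/2$ whenever $i\in A$ and $\tau_{lj}\ge r$ for all $l\in A$.
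\end{lemma}

\subsection{Dynamic Regret and Fit Bounds}
\begin{theorem}[Time-varying directed networks]\label{thm_tv}
Under Assumptions A--C, Algorithm \ref{alg1} satisfies, for all $i,j\in[n]$,
\begin{align*}
\E\,\Reg_j&\le21\,G\sqrt{J\Delta BT},\\
\E\,\Sq_{ij}&\le324\,G^2\Lambda J^2\,\tau_{ij}B,\\
\E\,\Fit_{ij}\le\E\,\Vio_{ij}&\le18\,GJ\sqrt{\Lambda\,\tau_{ij}BT}.
\end{align*}
In addition, $\Vio_{ij}\le17\,G\tau_{ij}\sqrt{JBT}$ on every run.
\end{theorem}

\begin{rem}
The fit bounds do not involve $\Delta$, and the last one does not involve $n$. No choice of step sizes gives such a guarantee for the algorithm of \cite{sharma}, even on the complete graph. Take $\X=[-1,1]$ and $g_{1,t}(x)=1-x$, let all other functions be zero, and start at $0$. Only agent 1 takes local steps, and doubly stochastic mixing preserves the mean action. The mean therefore moves by at most $2/n$ per round, and $\frac1n\sum_j\Fit_{1j}\ge T/2$ whenever $n\ge4T$. On the same instance, Theorem \ref{thm_tv} gives $O(\sqrt{T\log T})$ for every $n$.
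\end{rem}

\begin{theorem}[Fixed graphs]\label{thm_fixed}
Let $\chi\triangleq47\,\Gamma\sqrt{LM}=O(\log^{5/2}(nT))$. On every fixed graph, under Assumptions B and C, Algorithm \ref{alg2} satisfies, for all $i,j\in[n]$,
\[
\Fit_{ij}\le\Vio_{ij}\le\chi\,G\sqrt{\tau_{ij}BT},\qquad
\Reg_j\le\frac{\chi\,G}n\sum_{i=1}^n\sqrt{\tau_{ij}BT}.
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm_lower}
Take any fixed graph, $T\ge1$ and $P\ge0$.
\begin{enumerate}
\item[(a)] For each pair $i,j$, there is a random standard instance on which every algorithm has $\E\,\Fit_{ij}\ge\omega(\tau_{ij})/2$.
\item[(b)] There is a single random standard instance on which every algorithm has, for all $i,j$,
\[
\E\,\Fit_{ij}\ge\frac{\omega(\tau_{ij})}{46L^{5/2}},\qquad
\E\,\Reg_j\ge\frac1n\sum_{i=1}^n\frac{\omega(\tau_{ij})}{46L^{5/2}}.
\]
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor_minimax}
For a fixed graph, let $V$ be the infimum over algorithms of the supremum over standard instances of $\max\{\E\,\Reg_T^d,\E\,\Fit_T^d\}$. Then
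\[
\frac{\bar\omega}{46L^{5/2}}\le V\le O\big(\log^{5/2}(nT)\big)\,\bar\omega,
\qquad\text{where }\ \bar\omega\triangleq\frac1{n^2}\sum_{i,j}\min\Big\{T,\sqrt{\tau_{ij}T(1+P)}\Big\}.
\]
\end{cor}

\begin{rem}
By Theorem \ref{thm_lower}(a), an algorithm designed for one pair can beat our guarantee for that pair only by logarithmic factors. With \eqref{eq_order}, it also gives $\E\,\Sq_{ij}\ge\frac14\min\{T,\tau_{ij}(1+P)\}$, so the bound on the squared violation is nearly tight. On a cycle, part (b) shows the same for the factor $\sqrt\Delta$ in Theorem \ref{thm_tv}. These statements concern dimension-free bounds. Better rates in low dimension are not excluded.
\end{rem}

\begin{rem}
A graph that supports a symmetric mixing matrix with spectral gap $\rho$ has diameter $O(\rho^{-1/2}\log n)$ \cite{chung}. Theorem \ref{thm_fixed} therefore extends the factor $\rho^{-1/4}$ of \cite{wan} to dynamic regret and fit, up to logarithms, although our messages are not restricted to gossip. It can also be polynomially better. On a star, every such matrix has $\rho=O(1/n)$, while $\tau_{ij}\le2$.
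\end{rem}

\section{Conclusion}\label{sec_conc}
We studied distributed OCO with time-varying local constraints, one pair of agents at a time. Up to logarithmic factors, the fit of a pair is determined by the latency between its two agents, and all pairs can attain their optimal rates together. On fixed graphs the same holds for the regret of every agent, which settles the dimension-free minimax rate on every graph. Our algorithms use the horizon and a bound on the path length. We leave open the exact logarithmic factors, and whether the individual regret bound of Theorem \ref{thm_fixed} is attainable with short messages when the links are unknown and change over time.

\begin{thebibliography}{99}\small
\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{ICML}, 2003.
\bibitem{sharma} P. Sharma, P. Khanduri, L. Shen, D. J. Bucci Jr., and P. K. Varshney, ``On distributed online convex optimization with sublinear dynamic regret and fit,'' arXiv preprint, 2020.
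\bibitem{paternain} S. Paternain, S. Lee, M. M. Zavlanos, and A. Ribeiro, ``Distributed constrained online learning,'' \emph{IEEE Trans. Signal Process.}, 2020.
\bibitem{zhang} L. Zhang, S. Lu, and Z.-H. Zhou, ``Adaptive online learning in dynamic environments,'' in \emph{NeurIPS}, 2018.
\bibitem{mahdavi} M. Mahdavi, R. Jin, and T. Yang, ``Trading regret for efficiency: Online convex optimization with long term constraints,'' \emph{JMLR}, 2012.
\bibitem{yuan} J. Yuan and A. Lamperski, ``Online convex optimization for cumulative constraints,'' in \emph{NeurIPS}, 2018.
\bibitem{sinha} A. Sinha and R. Vaze, ``Optimal algorithms for online convex optimization with adversarial constraints,'' in \emph{NeurIPS}, 2024.
\bibitem{lekeufack} J. Lekeufack and M. I. Jordan, ``An optimistic algorithm for online convex optimization with adversarial constraints,'' arXiv preprint, 2024.
\bibitem{supantha} S. Supantha and A. Sinha, ``Universal dynamic regret and constraint violation bounds for constrained online convex optimization,'' arXiv:2510.01867, 2025.
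\bibitem{shahrampour} S. Shahrampour and A. Jadbabaie, ``Distributed online optimization in dynamic environments using mirror descent,'' \emph{IEEE Trans. Autom. Control}, 2018.
\bibitem{yi} X. Yi, X. Li, T. Yang, L. Xie, T. Chai, and K. H. Johansson, ``Regret and cumulative constraint violation analysis for distributed online constrained convex optimization,'' \emph{IEEE Trans. Autom. Control}, 2023. arXiv:2105.00321.
\bibitem{li} F. Li, X. Yi, G. Wen, Y. Shi, T. Chai, and T. Yang, ``Dynamic regret and tightened constraint violation for communication-efficient distributed online bilevel optimization,'' arXiv:2610.26911, 2026.
\bibitem{wan} Y. Wan, T. Wei, B. Xue, M. Song, and L. Zhang, ``Optimal and efficient algorithms for decentralized online convex optimization,'' arXiv:2402.09173, 2024.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal convergence rates for convex distributed optimization in networks,'' \emph{JMLR}, 2019.
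\bibitem{hsieh} Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, ``Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism,'' \emph{JMLR}, 2022.
\bibitem{fan} R. Fan and N. Lynch, ``Gradient clock synchronization,'' in \emph{PODC}, 2004.
\bibitem{lenzen} C. Lenzen, T. Locher, and R. Wattenhofer, ``Tight bounds for clock synchronization,'' \emph{J. ACM}, 2010.
\bibitem{haugazeau} Y. Haugazeau, \emph{Sur les in\'equations variationnelles et la minimisation de fonctionnelles convexes}, Th\`ese, Universit\'e de Paris, 1968.
\bibitem{bubeck} S. Bubeck, Y. T. Lee, and M. Singh, ``A geometric alternative to Nesterov's accelerated gradient descent,'' arXiv preprint, 2015.
\bibitem{notarstefano} G. Notarstefano and F. Bullo, ``Distributed abstract optimization via constraints consensus: Theory and applications,'' \emph{IEEE Trans. Autom. Control}, 2011.
\bibitem{cohen} E. Cohen, ``Size-estimation framework with applications to transitive closure and reachability,'' \emph{J. Comput. Syst. Sci.}, 1997.
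\bibitem{mpx} G. L. Miller, R. Peng, and S. C. Xu, ``Parallel graph decompositions using random shifts,'' in \emph{SPAA}, 2013.
\bibitem{awerbuch} B. Awerbuch and D. Peleg, ``Sparse partitions,'' in \emph{FOCS}, 1990.
\bibitem{weinberger} M. J. Weinberger and E. Ordentlich, ``On delayed prediction of individual sequences,'' \emph{IEEE Trans. Inf. Theory}, 2002.
\bibitem{chung} F. R. K. Chung, V. Faber, and T. A. Manteuffel, ``An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian,'' \emph{SIAM J. Discrete Math.}, 1994.
\end{thebibliography}

\appendix
\section{Proof of Intermediate Lemmas}

\subsection{Proof of Lemma \ref{lem_md}}
(a) For $\bu\in\mathcal C$, optimality of $\y$ and convexity of $h$ give $h(\bu)-h(\y)+\ip{\nabla\mathcal R(\y)}{\bu-\y}\ge0$. This is the claim.

(b) By (a), $\ip\ba{\y-\bu}\le\beta[\DR(\bu,\z)-\DR(\bu,\y)-\DR(\y,\z)]$. Add to this the inequality $\ip\ba{\z-\y}\le\|\ba\|^2/(2\beta)+\beta\DR(\y,\z)$.

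(c) The sum is at most
\[
\beta_1\DR(\bv_1,\y_1)+\sum_{k=2}^N\big[\beta_k\DR(\bv_k,\y_k)-\beta_{k-1}\DR(\bv_{k-1},\y_k)\big].
\]
The first term is at most $\beta_1KD$. The $k$th bracket is at most $(\beta_k-\beta_{k-1})KD+\beta_NK\|\bv_k-\bv_{k-1}\|$. The total is at most $\beta_NK(D+P)$.

(d) Each term is at most $D$, and at most the path length inside its interval. So the sum is at most $\min\{DT,\delta P\}\le\sqrt{\delta DPT}\le\sqrt{2\delta BT}$. \qed

\subsection{Proof of Lemma \ref{lem_cover}}
Start with $U=[n]$. To build one family, set $U'=U$ and repeat the following until $U'$ is empty. Pick $v\in U'$, and let $Z_0=\{v\}$ and $Z_{s+1}=\{w\in U':\dist(w,Z_s)\le2r\}$. Stop at the first $s$ with $|Z_{s+1}|\le2|Z_s|$. Output the union of the balls of radius $r$ centered in $Z_s$ as a cluster. Delete $Z_s$ from $U$, and $Z_{s+1}$ from $U'$.

Since $|Z_s|\ge2^s$, we have $s\le L-1$. A path of length at most $2r$ between two vertices of $Z_s$ stays in the cluster. Hence every vertex of the cluster is joined to $v$, inside the cluster, by a path of length at most $2rs+r\le(2L-1)r$. The centers of later clusters of the family are more than $2r$ away from $Z_s$, so the clusters are disjoint. Each family removes at least half of $U$, and covers the balls of the removed vertices. As $n<2^L$, the set $U$ is empty after $L$ families. \qed

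\subsection{Proof of Lemma \ref{lem_credit}}
(a) Let $s$ be the first round of $I_k$. Call a point $\bp$ with credit $c$ \emph{valid at} $t\in I_k$ if
\[
c+\DR(\bu_t,\bp)\le\DR(\bu_s,\y_k)+K\sum_{r=s}^{t-1}\|\bu_{r+1}-\bu_r\|.
\]
The pair $(\y_k,0)$ is valid at $s$. By Assumption C, a pair that is valid at $t$ stays valid for the rest of the block.

Suppose that all tokens created in the block up to round $t$ are valid at $t$. Convexity and $g_{i,t}(\bu_t)\le\mathbf0$ give $\bu_t\in\mathcal C_{i,t}$. The objective in Step \ref{line_minmax} is $\mathcal R$ plus a maximum of affine functions. By Lemma \ref{lem_md}(a),
\[
c^+_{i,t}+\DR(\bu_t,\x^+_{i,t})\le\max_{(\bp,c,\xi)\in\mathcal T_i}\{c+\DR(\bu_t,\bp)\}.
\]
So $(\x^+_{i,t},c^+_{i,t})$ is valid at $t$. By induction, $(\z_k,\psi_k)$ is valid at the last round, that is,
\[
\psi_k+\DR(\bar\bu_k,\z_k)\le\DR(\bu_s,\y_k)+KP_k.
\]
The right side is at most $B$. By Assumption C, it is also at most $\DR(\bar\bu_k,\y_k)+2KP_k$.

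(b) Every token $(\bp,c,\xi)$ used in Step \ref{line_minmax} satisfies
\begin{equation}\label{eq_dom}
c^+_{i,t}\ge c+\tfrac12\|\x^+_{i,t}-\bp\|^2.
\end{equation}
Applied to $\theta_{i,t}$, this shows that the credit of each agent is non-decreasing in the block. It therefore lies in $[0,\psi_k]$. Applied to the anchor, it shows that all the points in question are within $\sqrt{2\psi_k}$ of $\y_k$.

(c) Since $\x^+_{i,t}\in\mathcal C_{i,t}$, we have $g_{i,t}(\x_{i,t})\le\nabla g_{i,t}(\x_{i,t})(\x_{i,t}-\x^+_{i,t})$. With \eqref{eq_dom},
\[
\|[g_{i,t}(\x_{i,t})]_+\|^2\le G^2\|\x^+_{i,t}-\x_{i,t}\|^2\le2G^2(c^+_{i,t}-c_{i,t}).
\]
The right side telescopes over $I_k$. \qed

\subsection{Proof of Lemma \ref{lem_total}}
We have $\|\ba_k\|\le G|I_k|$ and $\beta_k\ge\beta_1$. Lemma \ref{lem_md}(b) and Lemma \ref{lem_credit}(a) give
\[
\ip{\ba_k}{\z_k-\bar\bu_k}+\beta_k\psi_k\le\beta_k\big[\DR(\bar\bu_k,\y_k)-\DR(\bar\bu_k,\y_{k+2})\big]+2\beta_kKP_k+\frac{G^2|I_k|^2}{2\beta_1}.
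\]
Sum over $k\le N$, and let $\beta^*=\beta_{N+1}+\beta_{N+2}$. On the left, $\beta_k\psi_k=4B(\beta_{k+2}-\beta_k)$, and these terms add up to $4B(\beta^*-2\beta_1)$.

On the right, apply Lemma \ref{lem_md}(c) to odd and even $k$ separately. This bounds the first sum by $B\beta^*$. The second sum is at most $2B\beta^*$. The third is at most $G^2\Delta T/(2\beta_1)=B\beta_1/2$. Hence
\begin{equation}\label{eq_outer}
\sum_k\ip{\ba_k}{\z_k-\bar\bu_k}+B\beta^*\le\tfrac{17}2B\beta_1.
\end{equation}
Since $B\beta_1=G\sqrt{\Delta BT}$, the second claim follows.

The sum in \eqref{eq_outer} is at least $-GDT\ge-\sqrt{2T}\,B\beta_1$. So $\beta^*/\beta_1\le\frac{17}2+\sqrt{2T}\le2^J$. We have $x\le\log_2(1+x)$ on $[0,1]$, and $\psi_k\le B$. Therefore
\[
\sum_k\frac{\psi_k}{4B}\le\sum_k\log_2\frac{\beta_{k+2}}{\beta_k}=\log_2\frac{\beta_{N+1}\beta_{N+2}}{\beta_1^2}\le2J.
\]
This is the first claim. \qed

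\subsection{Proof of Lemma \ref{lem_pair}}
Write $\tau=\tau_{ij}$ and $\gamma_t=\|\x_{i,t}-\x_{j,t}\|^2$.

\medskip\noindent\emph{Proof of \eqref{eq_pair_det}.} Suppose $t,t+\tau\in I_k$. Apply \eqref{eq_dom} to each of the $\tau$ steps of a chain from $(i,t)$ to $(j,t+\tau)$, using the token that the sender has just created. By Cauchy--Schwarz,
\[
\|\x_{j,t+\tau}-\x_{i,t}\|^2\le2\tau(c_{j,t+\tau}-c_{i,t}).
\]
The same holds with $(j,t)$ in place of $(i,t)$. Thus $\gamma_t\le4\tau(2c_{j,t+\tau}-c_{i,t}-c_{j,t})$. Exchange $i$ and $j$, and average the two bounds. With $q_t=c_{i,t}+c_{j,t}\in[0,2\psi_k]$, this gives $\gamma_t\le4\tau(q_{t+\tau}-q_t)$.

These terms add up to at most $8\tau^2\psi_k$. At most $\tau$ rounds of the block remain, and each has $\gamma_t\le8\psi_k$. The block thus contributes at most $16\tau^2\psi_k$, and Lemma \ref{lem_total} gives \eqref{eq_pair_det}.

\medskip\noindent\emph{Proof of \eqref{eq_pair_rand}.} Distinct tokens of a block have distinct scores almost surely. By induction on $t$, the token $\theta^\ell_{i,t}$ has the highest $\ell$-score among the anchor and all tokens created in the current block at events $\preceq(i,t)$. Let $N_\ell$ be the number of rounds with $\theta^\ell_{i,t}\ne\theta^\ell_{j,t}$. We first show that
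\begin{equation}\label{eq_count}
\E N_\ell\le9\tau BJ/\varepsilon_\ell.
\end{equation}

\emph{Step 1: ordering the events.} Fix a level $\ell$ and a block $k$, and condition on $\y_k$. The marks of block $k$ are independent of $\y_k$. For $t\in I_k$, let $U_t$ be the set of events of the block that are $\preceq(i,t)$ or $\preceq(j,t)$. For earlier $t$, let $U_t=\emptyset$. These sets are deterministic, increase with $t$, and are closed under taking predecessors in the block.

List their elements as $e_1,\dots,e_Q$, so that each $U_t$ is an initial segment and each $U_t\setminus U_{t-1}$ is sorted by round. Every event then comes after all its predecessors in the block. The background floods do not affect the current block. So, by (B3), the credit $c_{e_p}$ is a function of $\xi_{e_1},\dots,\xi_{e_{p-1}}$, and $\xi_{e_p}$ is independent of these marks.

\emph{Step 2: counting records.} Let $Y_0=\varepsilon_\ell\Lambda$ and $Y_p=\max\{Y_{p-1},c_{e_p}+\varepsilon_\ell\xi_{e_p}\}$. Call $e_p$ a \emph{record} if $Y_p>Y_{p-1}$. For $\xi\sim\mathrm{Exp}(1)$ and every real $a$, we have $\E[\xi-a]_+\ge\Pr(\xi>a)$. Apply this conditionally on the earlier marks, with $a=(Y_{p-1}-c_{e_p})/\varepsilon_\ell$. We get
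\[
\E(Y_p-Y_{p-1})\ge\varepsilon_\ell\Pr(e_p\text{ is a record}).
\]
On the other hand, $Y_Q-Y_0\le\psi_k+\varepsilon_\ell\sum_p[\xi_{e_p}-\Lambda]_+$. Hence the expected number of records in block $k$ is at most $\E\psi_k/\varepsilon_\ell+n|I_k|e^{-\Lambda}$.

\emph{Step 3: disagreement requires a recent record.} Suppose that $U_t\setminus U_{t-\tau}$ contains no record. Then the best token among the anchor and those created in $U_t$ is the anchor, or was created in $U_{t-\tau}$. By the definition of $\tau$, every event of $U_{t-\tau}$ precedes both $(i,t)$ and $(j,t)$. So both agents select this token in round $t$.

A record lies in $U_t\setminus U_{t-\tau}$ for at most $\tau$ values of $t$. Summing over the blocks and using Lemma \ref{lem_total}, we get $\E N_\ell\le\tau(8BJ/\varepsilon_\ell+nTe^{-\Lambda})$. Since $nTe^{-\Lambda}\le1$ and $\varepsilon_\ell\le B$, this proves \eqref{eq_count}.

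\emph{Step 4: a common token forces closeness.} Let $\mathcal G$ be the set of runs in which all marks are at most $\Lambda$. Its complement has probability at most $nTe^{-\Lambda}=1/(3T)$.

Every token $(\bp,c,\xi)$ available in Step \ref{line_select} satisfies $c_{i,t}\ge c+\frac12\|\x_{i,t}-\bp\|^2$. This is trivial for $\theta_{i,t}$ and in the first round of a block. Otherwise it is \eqref{eq_dom} for round $t-1$. If the token is $\theta^\ell_{i,t}$, its score is at least that of $\theta_{i,t}$, so $c+\varepsilon_\ell\xi\ge c_{i,t}$. On $\mathcal G$, it follows that $\|\x_{i,t}-\bp\|^2\le2\Lambda\varepsilon_\ell$. Thus $\theta^\ell_{i,t}=\theta^\ell_{j,t}$ implies $\gamma_t\le8\Lambda\varepsilon_\ell$.

\emph{Step 5: summing over the levels.} Work on $\mathcal G$, and let $\ell$ be the first level at which the two agents select different tokens in round $t$. If $\ell=1$, then $\gamma_t\le D^2\le2\varepsilon_1$. If $\ell>1$, then $\gamma_t\le8\Lambda\varepsilon_{\ell-1}=16\Lambda\varepsilon_\ell$. If there is no such level, then $\gamma_t\le8\Lambda\varepsilon_J\le\Lambda B/T$. Hence
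\[
\sum_t\gamma_t\le\Lambda B+16\Lambda\sum_{\ell=1}^J\varepsilon_\ell N_\ell\qquad\text{on }\mathcal G.
\]
Outside $\mathcal G$ the sum is at most $2BT$. By \eqref{eq_count}, $\E\sum_t\gamma_t\le B+\Lambda B+144\Lambda J^2\tau B$. As $\Lambda\ge1$, this gives \eqref{eq_pair_rand}. \qed

\subsection{Proof of Lemma \ref{lem_hub}}
Write $H=\sqrt{BT}$ and $\bar w_e=w_{e,T+1}$. All weights are non-decreasing in $t$.

\emph{Agents.} Since $\|\ba_{i,t}\|\le W_{i,t}$, parts (b) and (c) of Lemma \ref{lem_md} give
\begin{equation}\label{eq_agent}
\sum_t\ip{\ba_{i,t}}{\x_{i,t}-\bu_t}\le\tfrac32H\Big(1+\sum_{e\sim i}\bar w_e\Big).
\end{equation}

\emph{Hubs.} Fix a cluster $S$. Let $\bar W=\sum_{i\in S}\bar w_{(i,S)}$, and let $\bar\bu_{S,k}$ be the comparator in the last round of $I_{S,k}$. We have $\|\bb_{S,k}\|\le|I_{S,k}|W_{S,k}$ and $\sum_k|I_{S,k}|^2\le\delta_ST$. Apply parts (b) and (c) of Lemma \ref{lem_md} to the odd and the even blocks, defining the final hub updates even if they are not executed. This gives
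\[
\sum_k\ip{\bb_{S,k}}{\bh_{S,k}-\bar\bu_{S,k}}\le\big(2+\tfrac12\big)\bar W\sqrt{\delta_S}\,H.
\]
By part (d), replacing $\bar\bu_{S,k}$ by $\bu_t$ in each round costs at most $\bar W\sqrt{2\delta_S}\,H$. Therefore
\begin{equation}\label{eq_hub}
-\sum_k\sum_{t\in I_{S,k}}\sum_{i\in S}w_{(i,S),t}\ip{\bs_{(i,S),t}}{\bh_{S,k}-\bu_t}\le4\bar W\sqrt{\delta_S}\,H.
\end{equation}

\emph{Adding up.} Add \eqref{eq_agent} over all agents and \eqref{eq_hub} over all clusters. For $e=(i,S)$ the comparator cancels, which leaves $w_{e,t}\ip{\bs_{e,t}}{\x_{i,t}-\bh_{S,k}}=w_{e,t}v_{e,t}$. For $e=(i,0)$, convexity and feasibility give $\nabla g_{i,t}(\x_{i,t})(\x_{i,t}-\bu_t)\ge g_{i,t}(\x_{i,t})$. Hence $\ip{\bs_{e,t}}{\x_{i,t}-\bu_t}\ge v_{e,t}$.

Let $Z=\frac1G\sum_{i,t}(f_{i,t}(\x_{i,t})-f_{i,t}(\bu_t))$. By convexity of the losses and $\delta_e\ge1$,
\[
Z+\sum_e\sum_tw_{e,t}v_{e,t}\le\tfrac32nH+\tfrac{11}2H\sum_e\sqrt{\delta_e}\,\bar w_e.
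\]
The dual update gives $\sum_tw_{e,t}v_{e,t}=7H\sqrt{\delta_e}(\bar w_e-w_{e,1})$. There are at most $n(M+1)$ penalties, so $7H\sum_e\sqrt{\delta_e}\,w_{e,1}\le nH/2$. We conclude that
\[
Z+\tfrac32H\sum_e\sqrt{\delta_e}\,\bar w_e\le2nH.
\]
This proves the first claim.

Also, $Z\ge-nDT\ge-n\sqrt{2T}\,H$. Hence $\sqrt{\delta_e}\,\bar w_e\le\frac23n(2+\sqrt{2T})$, and so $\bar w_e/w_{e,1}\le2^\Gamma$. Since $v_{e,t}\le D\le7H$, the inequality $x\le\log_2(1+x)$ on $[0,1]$ gives
\[
\sum_t\frac{v_{e,t}}{7H\sqrt{\delta_e}}\le\log_2\frac{\bar w_e}{w_{e,1}}\le\Gamma.
\]
This is the second claim. \qed

\subsection{Proof of Lemma \ref{lem_hard}}
Split $[T]$ into phases of $r$ rounds. Let $\nu=\lfloor P/2\rfloor+1\ge(1+P)/3$ and $\kappa=\lceil T/(r\nu)\rceil$. Group the phases into epochs of $\kappa$ consecutive phases. The last phase and the last epoch may be shorter. There are at most $\nu$ epochs, and at most $T\le d$ phases.

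Draw an independent uniform sign $\sigma_p$ for each phase $p$, and let $\mathbf e_p$ be the $p$th coordinate vector. Take $m=1$. For $t$ in phase $p$ and $i\in A$, set
\[
g_{i,t}(\x)=\kappa^{-1/2}-\sigma_p\ip{\mathbf e_p}\x,\qquad f_{i,t}=[g_{i,t}]_+.
\]
For $i\notin A$, both functions are zero.

Let $\x_t^*=\kappa^{-1/2}\sum_p\sigma_p\mathbf e_p$, where the sum is over the phases of the epoch containing $t$. This point lies in $\X$, and all functions of round $t$ vanish at it. The losses are non-negative, so it is a constrained minimizer. Its path length is at most $2(\nu-1)\le P$, and the instance is standard. Moreover, $\Reg_j=\frac1n\sum_i\Vio_{ij}\ge\frac1n\sum_i\Fit_{ij}$.

Now let $\tau_{lj}\ge r$ for all $l\in A$. The functions of agent $l$ in round $s$ can influence $\x_{j,t}$ only if $t\ge s+\tau_{lj}$. So the actions of $j$ during phase $p$ are independent of $\sigma_p$. For $i\in A$, this gives
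\[
\E\,\Fit_{ij}\ge\E\sum_tg_{i,t}(\x_{j,t})=T\kappa^{-1/2}.
\]
Finally, $\kappa\le1+\frac{3T}{r(1+P)}\le4\max\big\{1,\frac T{r(1+P)}\big\}$, so $T\kappa^{-1/2}\ge\omega(r)/2$. \qed

\section{Proof of Theorem \ref{thm_tv}}
For $t\in I_k$, Assumption (B2) and Lemma \ref{lem_credit}(b) give
\begin{align*}
f_{i,t}(\x_{j,t})-f_{i,t}(\bu_t)&\le G\|\x_{j,t}-\x_{i,t}\|+\ip{\nabla f_{i,t}(\x_{i,t})}{\x_{i,t}-\bu_t}\\
&\le\ip{\nabla f_{i,t}(\x_{i,t})}{\z_k-\bar\bu_k}+2G\sqrt{8\psi_k}+G\|\bu_t-\bar\bu_k\|.
\end{align*}
The keys that select $\ba_k$ are independent of $\z_k$ and of the gradients of block $k$. Given these, $\ba_k$ has mean $\frac1n\sum_i\sum_{t\in I_k}\nabla f_{i,t}(\x_{i,t})$. By Cauchy--Schwarz and Lemma \ref{lem_total}, $\sum_k|I_k|\sqrt{\psi_k}\le\sqrt{8J\Delta BT}$. Average over $i$ and sum over $t$. Lemma \ref{lem_total}, Lemma \ref{lem_md}(d) and $J\ge4$ give
\[
\E\,\Reg_j\le\big(\tfrac{17}2+16\sqrt J+\sqrt2\big)G\sqrt{\Delta BT}\le21\,G\sqrt{J\Delta BT}.
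\]

For the constraints, (B2) gives
\begin{equation}\label{eq_cross}
\|[g_{i,t}(\x_{j,t})]_+\|\le\|[g_{i,t}(\x_{i,t})]_+\|+G\|\x_{i,t}-\x_{j,t}\|.
\end{equation}
By Lemma \ref{lem_credit}(c) and Lemma \ref{lem_total}, it follows that
\[
\Sq_{ij}\le32G^2BJ+2G^2\sum_t\|\x_{i,t}-\x_{j,t}\|^2.
\]
Lemma \ref{lem_pair} now gives $\E\,\Sq_{ij}\le324G^2\Lambda J^2\tau_{ij}B$, and $\Sq_{ij}\le288G^2J\tau_{ij}^2B$ on every run. The remaining claims follow from \eqref{eq_order} and Jensen's inequality. \qed

\section{Proof of Theorem \ref{thm_fixed}}
For $i\ne j$, take the scale $r$ with $\tau_{ij}\le r<2\tau_{ij}$. Some cluster $S$ of this scale contains both agents, and $\delta_S\le8LM\tau_{ij}$. Lemma \ref{lem_hub} gives
\begin{equation}\label{eq_fixed_pair}
\sum_t\|\x_{i,t}-\x_{j,t}\|\le\sum_t\big(v_{(i,S),t}+v_{(j,S),t}\big)\le40\,\Gamma\sqrt{LM}\sqrt{\tau_{ij}BT}.
\end{equation}
The same lemma gives $\Vio_{ii}\le7\Gamma G\sqrt{BT}$. With \eqref{eq_cross}, this proves the bound on $\Vio_{ij}$. For the regret, (B2) gives
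\begin{equation}\label{eq_fixed_reg}
\Reg_j\le\frac1n\sum_{i,t}\big(f_{i,t}(\x_{i,t})-f_{i,t}(\bu_t)\big)+\frac Gn\sum_i\sum_t\|\x_{i,t}-\x_{j,t}\|.
\end{equation}
Bound the first term by Lemma \ref{lem_hub} and the second by \eqref{eq_fixed_pair}. \qed

\section{Proof of Theorem \ref{thm_lower} and Corollary \ref{cor_minimax}}
Part (a) is Lemma \ref{lem_hard} with $A=\{i\}$ and $r=\tau_{ij}$.

For part (b), we apply Lemma \ref{lem_hard} to a random pair $(A,r)$. With probability $1/2$, take $A=[n]$ and $r=1$. Otherwise, choose $r$ uniformly from $\{1,2,4,\dots,2^{L-1}\}$, and choose uniformly one of the $L$ families that Lemma \ref{lem_cover} gives for $r$. Select each cluster of this family independently with probability $1/2$. Let $A$ be the set of agents outside the selected clusters.

Fix $i,j$, and note that $\omega(ar)\le\sqrt a\,\omega(r)$ for $a\ge1$. If $\tau_{ij}<4L$, the first option alone gives
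\[
\E\,\Fit_{ij}\ge\frac{\omega(1)}4\ge\frac{\omega(\tau_{ij})}{8\sqrt L}.
\]
If $\tau_{ij}\ge4L$, let $r$ be the power of two with $4Lr\le\tau_{ij}<8Lr$. Some cluster $S$ of scale $r$ contains the ball of radius $r$ around $j$. Its diameter is less than $4Lr$, so $i\notin S$. With probability at least $1/(8L^2)$, this scale and the family of $S$ are chosen, $S$ is selected, and no selected cluster contains $i$. In that case $i\in A$, and all of $A$ is at distance more than $r$ from $j$. Since the fit is non-negative,
\[
\E\,\Fit_{ij}\ge\frac{\omega(r)}{16L^2}\ge\frac{\omega(\tau_{ij})}{16\sqrt8\,L^{5/2}}\ge\frac{\omega(\tau_{ij})}{46L^{5/2}}.
\]
The regret bound follows from $\Reg_j\ge\frac1n\sum_i\Fit_{ij}$. This proves the theorem.

Averaging part (b) over $i$ and $j$ gives the lower bound in Corollary \ref{cor_minimax}. For the upper bound, run Algorithm \ref{alg2} with $\mathcal R=\frac12\|\cdot\|^2$. Then $D=K=2$ and $B\le4(1+P)$. The quantities $\Vio_{ij}$ and $\sum_t\|\x_{i,t}-\x_{j,t}\|$, and the first term of \eqref{eq_fixed_reg}, are trivially at most $2T$. Taking the minimum with the bounds above gives $\Fit_{ij}=O(\chi)\,\omega(\tau_{ij})$ and $\Reg_j\le O(\chi)\,\frac1n\sum_i\omega(\tau_{ij})$. Averaging completes the proof. \qed

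\end{document}
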